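# Conquering the Factor of Two: Continuous Distributed k-Center Clustering in High-Dimensional Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Points of $\mathbb R^d$ arrive at $m$ remote sites, and a coordinator must at all times hold $k$ centers, placed anywhere in $\mathbb R^d$, that cover the points with small radius. Cormode, Muthukrishnan and Zhuang obtained a $2+\varepsilon$ approximation with little communication. For general $k$, the known ways of beating the factor 2 have a cost exponential in $k$ or in $d$.

We give a deterministic protocol for insertion-only streams with factor $\sqrt5/2+\varepsilon\approx1.118+\varepsilon$. For fixed $\varepsilon$ it sends $m\cdot\mathrm{poly}(k)\cdot\log\Delta$ points in every dimension, where $\Delta$ is the aspect ratio. The sites keep their points, and the coordinator uses time exponential in $k$.

The factor is close to the best possible. Every fixed factor below $1.09$ requires $2^{k^{\Omega(1)}}$ bits, even for randomized protocols with two sites and static data. When each point comes with a list of at most three centers that may serve it, $\sqrt5/2$ is the exact threshold. We also obtain a dimension-free Helly-type theorem for $k$ balls with witnesses of polynomial size, and a $\sqrt2+\varepsilon$ protocol for the diameter objective.

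## 1 Introduction

Text, audio and images are commonly represented as high-dimensional Euclidean vectors, and they are gathered in many places at once. A clustering is a basic summary of such data. It has to be kept current without moving the data to one place.

Formally, $m$ sites receive streams of points in $\mathbb R^d$, and $P$ is the set of points received so far. We wish to maintain $k$ centers that minimize the largest distance from a point of $P$ to its center. Cormode, Muthukrishnan and Zhuang [11] introduced this problem and achieved the factor $2+\varepsilon$ in any metric space. Their experiments used Euclidean data, but they went below 2 only for a single center in low dimension. Their reason for stopping at 2 was NP-hardness, which limits computation and says nothing about communication.

This leaves a basic question: *how accurate a clustering can a polynomial amount of communication maintain?* Two standard approaches fail to answer it.

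1. Snap the points to a fine grid and report the occupied cells [2]. The number of cells is exponential in $d$.
2. Repeatedly fetch a badly covered point and guess its cluster [4, 5]. This avoids the dependence on $d$, but the tree of guesses fetches $k^{O(k/\varepsilon)}$ points.

**Motivating Example.** Suppose that crawlers represent documents by unit vectors. One center at the origin already has radius 1. So whenever the optimal radius is at least $1/2$, a factor 2 guarantee is met by ignoring the data. A factor of $1.12$ remains informative up to an optimal radius of $0.89$. □

**Our Contributions.**

1. We maintain a $\sqrt5/2+\varepsilon$ approximation under insertions, using $k$ centers from $\mathbb R^d$ and sending $m\cdot(2k)^{O_\varepsilon(1)}\log\Delta$ points (Theorem 2). To our knowledge, this is the first factor below 2 with communication polynomial in both $k$ and $d$. The coordinator clusters a small subset of the data, and then moves each center *halfway* towards a suitable convex hull.
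2. We show that every fixed factor below $1.09$ needs $2^{k^{\Omega(1)}}$ bits (Theorem 5). So the answer to the question lies between $1.09$ and $1.1181$. If each point is restricted to a list of at most three centers, our protocol still applies and the lower bound rises to match it at $\sqrt5/2$.
3. We derive a Helly-type theorem and a constant-pass streaming algorithm with the same factor (Theorem 3). For the diameter objective we obtain $\sqrt2+\varepsilon$, which is optimal for protocols that also report the cost (Theorem 4).

These results concern what communication permits. The exponent of $k$ is very large, and the coordinator solves an NP-hard problem on the subset it holds.

**Outline.** Section 2 describes the model and earlier work. Section 3 builds the summary and proves the rounding theorem, and Section 4 maintains the summary over distributed streams. Section 5 gives extensions, Section 6 proves the lower bounds, and Section 7 concludes.

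## 2 Preliminaries

### 2.1 Continuous Distributed Model

We use the model of [11]. Each site has a two-way channel to the coordinator, and the messages caused by one arrival are delivered before the next arrival. Points are never deleted. The coordinator must hold an accurate answer after every arrival.

Sites may store their points, and local arithmetic is exact. Our messages consist of input points and constant-size flags, so we measure upper bounds in points. Lower bounds count bits and allow arbitrary messages. The number $\Delta\ge2$ bounds the ratio of the largest to the smallest nonzero distance in the input. It need not be known.

### 2.2 Prior Work on Clustering Algorithms

The Global-PG protocol of [11] achieves $2+\varepsilon$ with $O(\frac{km}{\varepsilon}\log\Delta)$ points. Any finite factor requires $\Omega(km)$ bits [9]. Euclidean $k$-center is NP-hard to approximate within $1.82$, even in the plane [12].

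In high dimension, the case $k=1$ is well understood. There are coresets of size $O(1/\varepsilon)$ [4], and one pass with small space gives a factor of about $1.22$ [3, 7, 13]. One pass with small space cannot beat $(1+\sqrt2)/2\approx1.207$ [3]. For general $k$, Kim and Ahn [17] obtain $1.8+\varepsilon$ with space exponential in $k$, and dimension reduction gives trade-offs for larger factors [14].

Polynomial-size $(1+\varepsilon)$ summaries are known for $k$-center in planar and minor-free metrics [6, 18], and for Euclidean $k$-means and $k$-median (see [10] for the distributed case). Post-processing a solution computed on a summary is the subject of [19], for $k$-means.

Several of our ingredients are familiar. Small steps towards a badly represented point are used in the perceptron algorithm and in [4, 5]. Our buckets are a geometric form of the sunflower argument from kernelization. The lower bound uses antipodal pairs among many orthogonal directions, as in [3], and chains of points that transmit a Boolean choice, as in [12]. The new parts are the rounding rule with its matching of levels (Section 3.2) and the relay construction (Section 6).

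## 3 Centralized Clustering Algorithms

**Definition 1.** *Each point $p$ of a finite set $P\subset\mathbb R^d$ carries a nonempty list $\Lambda(p)\subseteq\{1,\dots,k\}$ of allowed centers. For $C=(c_1,\dots,c_k)\in(\mathbb R^d)^k$, let*
$$\mathrm{cost}(P,C)=\max_{p\in P}\ \min_{i\in\Lambda(p)}|p-c_i|,\qquad \mathrm{opt}(P)=\min_C\mathrm{cost}(P,C).$$
*In the* ordinary $k$-center problem *every list is $\{1,\dots,k\}$. We call the general case the* list problem.

We write $\lambda$ for the number of distinct lists. Thus $\lambda=1$ in the ordinary problem, and $\lambda\le k^3$ for lists of size at most three. Copies of a point with different lists count as different input points.

In this section we fix a guess $r$ of the radius and scale so that $r=1$. For an accuracy parameter $\eta$, with $1/\eta$ a positive integer, put
$$\theta=(\eta/16)^2,\qquad T=4/\theta^2,\qquad B=k/\theta,\qquad H_t=4-t\theta^2\quad(0\le t\le T+1).$$

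### 3.1 Landmark Algorithm

The summary has sets of *landmarks* $Z_0,\dots,Z_{T+1}$. The set $Z_0$ consists of input points, called *seeds*, that are pairwise more than 2 apart.

For each $t\le T$, each $z\in Z_t$ and each list $\Lambda$, there is a *bucket* $Q(t,z,\Lambda)$. It is a sequence of at most $B$ input points, with repetitions allowed, and it is *full* when it has $B$ entries. Let $Q_t$ be the set of points in the buckets of level $t$. The remaining landmarks are defined by
$$Z_{t+1}=\{\,z\pm\theta(x-z):\ z\in Z_t,\ x\in Z_t\cup Q_t\,\}.\tag{1}$$
Taking $x=z$ shows that $Z_t\subseteq Z_{t+1}$. The *stored set* is $S=Z_0\cup Q_0\cup\dots\cup Q_T$, a subset of $P$.

Let $p$ be within distance 2 of a seed. Its *level* is the least $t\ge0$ with
$$\mathrm{dist}(p,Z_{t+1})^2>H_{t+1}.$$
This exists because $H_{T+1}<0$. Its *home* $z$ is a nearest point of $Z_t$, with ties broken lexicographically. Its bucket is $Q(t,z,\Lambda(p))$. A point is *settled* if it is within distance 2 of a seed and its bucket is full.

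The algorithm starts with everything empty and repeatedly *inserts* an unsettled point $p$. If $p$ is more than 2 from every seed, it becomes a seed. Otherwise it is appended to its bucket. The landmarks are then updated by (1), and all sets only grow. An insertion may change the level or home of other points, and so unsettle them. Entries already in buckets stay where they are.

**Lemma 1.** *As long as there are at most $k+1$ seeds, the number of insertions is at most*
$$N=(T+2)\,\big(4\lambda B(k+1)\big)^{2^T}=(2k\lambda)^{2^{O(1/\eta^4)}}.$$

*Proof.* Level $t$ receives at most $\lambda B|Z_t|$ insertions. So (1) gives $|Z_{t+1}|\le4\lambda B|Z_t|^2$. By induction, $4\lambda B|Z_t|\le(4\lambda B(k+1))^{2^t}$. Sum over the $T+1$ levels and add the seeds. □

A point stops at level $t$ because no small step brings its home much closer. This makes its offset from home nearly orthogonal to the nearby landmarks and bucket entries of that level.

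**Lemma 2.** *Let $p$ have level $t$ and home $z$, and put $w=p-z$. Then:*

*(a) $\mathrm{dist}(p,Z_s)^2\le H_s$ for all $s\le t$, and $H_t-\theta^2<|w|^2\le H_t$;*

*(b) $|\langle w,x-z\rangle|\le\frac\theta2\big(1+|x-z|^2\big)$ for all $x\in Z_t\cup Q_t$.*

*Proof.* Part (a) follows from $H_0=4$, the minimality of $t$, and $z\in Z_{t+1}$. For (b), both points $z\pm\theta(x-z)$ lie in $Z_{t+1}$. Hence $|w\mp\theta(x-z)|^2>H_t-\theta^2\ge|w|^2-\theta^2$. Expanding the square gives the claim. □

**Lemma 3.** *Let $q_i=z+w_i$, for $1\le i\le1/\theta$, be any $1/\theta$ entries of a bucket $Q(t,z,\Lambda)$. Then $H_t-\theta^2<|w_i|^2\le4$, and the mean $\bar w$ of the $w_i$ satisfies $|\bar w|\le2.6\sqrt\theta$.*

*If the bucket is full and $\mathrm{cost}(S,C)\le1$, then some center $c$ of $C$ allowed by $\Lambda$ satisfies*
$$|z-c|^2+H_t\le1+\eta.\tag{2}$$

*Proof.* Apply Lemma 2 to each entry at the moment it was inserted. Part (a) bounds $|w_i|^2$. The earlier entries were then in $Q_t$, so part (b) gives $\langle w_i,w_j\rangle\le2.5\theta$ for $i\ne j$. Therefore $|\bar w|^2\le4\theta+2.5\theta\le(2.6)^2\theta$.

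A full bucket has $k/\theta$ entries, so one allowed center $c$ is within distance 1 of $1/\theta$ of them. In particular $|z-c|\le3$. Averaging $|q_i-c|^2$ over these entries gives
$$1\ge H_t-\theta^2+|z-c|^2+2\langle\bar w,z-c\rangle\ge H_t+|z-c|^2-\theta^2-15.6\sqrt\theta.$$
The last two terms total at most $16\sqrt\theta=\eta$ in absolute value. □

### 3.2 Halfway Rounding

Inequality (2) alone puts a settled point within about $\sqrt2$ of a center. The loss arises because the point and the center may lie on opposite sides of $z$. Lemma 2 excludes this in the directions of landmarks in $Z_t$, but the center may have been pulled in a new direction by points of higher level. We undo half of that pull.

**Rounding rule.** Given a center $c$, let $s$ be the least index in $\{0,\dots,T\}$ with
$$\mathrm{dist}(c,Z_s)^2+H_s\le1+\eta.\tag{3}$$
If there is none, leave $c$ unchanged. Otherwise let $K$ be the convex hull of the points of $Z_s$ within distance 4 of $c$. Let $b$ be the point of $K$ nearest to $c$, and replace $c$ by $\tilde c=(b+c)/2$.

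Condition (3) is complementary to Lemma 2(a). At level $s$, the squared distances of the center and of a point of level at least $s$ add up to at most $1+\eta$.

**Theorem 1.** *If $\mathrm{cost}(S,C)\le1$, then every settled point is within $\sqrt5/2+\eta$ of an allowed rounded center.*

*Proof.* Let $p=z+w$ be settled, with level $t$ and home $z$. Take the center $c$ that Lemma 3 gives for its bucket. Then
$$|w|^2+|z-c|^2\le1+\eta\le2.\tag{4}$$
By (2), the index $s$ of $c$ exists and $s\le t$. Put $y=c-b$, and let $x$ be a point of $Z_s$ nearest to $p$. A point of $Z_s$ nearest to $c$ lies in $K$. So (3) and Lemma 2(a) give
$$|y|^2\le1+\eta-H_s,\qquad |p-x|^2\le H_s\le2.\tag{5}$$

By (4), $|p-c|\le2$. Hence $|x-c|<4$ and $x\in K$. Since $b$ is the projection of $c$ onto the convex set $K$,
$$\langle x-b,y\rangle\le0.\tag{6}$$
The landmarks that generate $K$ lie in $Z_t$, within distance $4+\sqrt2<6$ of $z$. So Lemma 2(b) and convexity give
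$$|\langle w,x'-z\rangle|\le18.5\,\theta\qquad\text{for all }x'\in K.\tag{7}$$

Let $p^*=z-w$ be the reflection of $p$ in its home. By (5) and (7),
$$|p^*-x|^2=|p-x|^2+4\langle w,x-z\rangle\le H_s+74\theta.\tag{8}$$
Now $p-\tilde c=w+(z-c)+y/2$. Expanding, and using $z-c=(z-b)-y$ in the cross terms, we get
$$|p-\tilde c|^2=|w|^2+|z-c|^2+2\langle w,z-b\rangle+\langle p^*-b,y\rangle-\tfrac34|y|^2.$$
By (6),
$$\langle p^*-b,y\rangle\le\langle p^*-x,y\rangle\le\tfrac14|p^*-x|^2+|y|^2.$$
Using (4) and (7), and then (5) and (8),
$$|p-\tilde c|^2\le1+\eta+37\theta+\tfrac14\big(|p^*-x|^2+|y|^2\big)\le\tfrac54(1+\eta)+56\theta.$$
As $\theta\le\eta/256$, this is at most $(\sqrt5/2+\eta)^2$. □

## 4 Continuous Distributed Clustering

### 4.1 Maintaining Global Solutions

The summary is determined by the guess and the sequence of inserted points, and Lemma 1 holds for every order of insertion. So the parties can keep identical copies by exchanging input points only.

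**Global Algorithm Based on Landmarks (Global-LM).** Initially, sites forward every input point that has not yet been broadcast, and the coordinator broadcasts it. This lasts while the optimum is zero, so it involves at most $k\lambda+1$ points. All parties then set $r$ to half the smallest nonzero distance among these points, and the first phase begins.

A phase starts with an empty summary for the guess $r$, and repeats the following steps.

1. Every site that holds an unsettled point sends one to the coordinator.
2. The coordinator broadcasts one of these points, and all parties insert it.
3. The coordinator computes an optimal solution $C$ for $S$. If $\mathrm{cost}(S,C)>r$, it announces a new phase with guess $(1+\eta)r$.

When no site holds an unsettled point, the protocol waits for the next arrival. The coordinator's answer is the rounding of $C$, together with the radius $(\sqrt5/2+\eta)r$.

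**Theorem 2.** *For $0<\varepsilon\le1$ and insertion-only streams in any dimension, Global-LM maintains $k$ centers $\tilde C$ and a radius $R$ with*
$$\mathrm{cost}(P,\tilde C)\le R\le(\sqrt5/2+\varepsilon)\,\mathrm{opt}(P).$$
*It is deterministic and sends at most $m\,(2k\lambda)^{2^{O(1/\varepsilon^4)}}\log\Delta$ points in total.*

*Proof.* The answer is exact while the optimum is zero. When the optimum first becomes positive, every clustering puts two distinct locations together, so the first guess is at most $\mathrm{opt}(P)$. A guess is increased only when $r<\mathrm{opt}(S)\le\mathrm{opt}(P)$. Since $\mathrm{opt}(P)$ never decreases, $r\le(1+\eta)\mathrm{opt}(P)$ always holds. Thus there are $O(\eta^{-1}\log\Delta)$ phases.

Any $k+1$ seeds force $\mathrm{opt}(S)>r$ and end the phase. By Lemma 1, a phase therefore has at most $N$ insertions, and each costs at most $2m$ points.

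Whenever the protocol waits, every point is settled and $\mathrm{cost}(S,C)\le r$. Theorem 1 gives
$$\mathrm{cost}(P,\tilde C)\le R\le(\sqrt5/2+\eta)(1+\eta)\,\mathrm{opt}(P).$$
Take $\eta=1/\lceil4/\varepsilon\rceil$. □

For fixed $\varepsilon$, the sites run in polynomial time. In the ordinary problem, the coordinator may use the approximation scheme of [4, 5] in step 3. This loses a further factor $1+\eta$ and takes time $k^{O(k/\eta)}$ times a polynomial. By [12], polynomial time is impossible for small $\varepsilon$ unless P = NP.

The sites keep their points, as in the Furthest Point protocols of [11]. For small $\varepsilon$ our factor is below the one-pass barrier of [3], so large storage is unavoidable even when $m=k=1$.

### 4.2 Summary of Properties of the Algorithms

| Objective | Factor with $m\cdot\mathrm{poly}(k)\cdot\log\Delta$ points | Superpolynomial communication below |
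|---|---|---|
| Radius, previous protocol [11] | $2+\varepsilon$ | — |
| Radius | $\sqrt5/2+\varepsilon$ | $1.09$ |
| Radius, lists of size at most 3 | $\sqrt5/2+\varepsilon$ | $\sqrt5/2$ |
| Diameter, with the cost reported | $\sqrt2+\varepsilon$ | $\sqrt2$ |

Here $\varepsilon$ is fixed and the dimension is unrestricted. The remaining entries are proved in the next two sections.

## 5 Extensions

In this section all centers are allowed for all points.

### 5.1 Small Witnesses and Few Passes

The protocols of [11] certify their factor 2 by exhibiting $k+1$ well-separated points. Polynomially many points certify a much better factor. The first statement below is a $k$-ball counterpart of the dimension-free Helly theorem of [1].

**Theorem 3.** *For $0<\varepsilon\le1$ there is $N=(2k)^{2^{O(1/\varepsilon^4)}}$ with the following property. If every subset of at most $N$ points of a finite set $P\subset\mathbb R^d$ can be covered by $k$ unit balls, then $P$ can be covered by $k$ balls of radius $\sqrt5/2+\varepsilon$.*

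*Also, a deterministic streaming algorithm finds a $\sqrt5/2+\varepsilon$ approximation in $O(1/\varepsilon^4)$ passes, keeping $N^{O(1)}$ vectors.*

*Proof.* Run the Landmark algorithm with $r=1$ and $\eta=1/\lceil4/\varepsilon\rceil$. By hypothesis there are never $k+1$ seeds. So it stops with all points settled and $|S|\le N$. Cover $S$ by $k$ unit balls and apply Theorem 1.

For streaming, one pass estimates $\mathrm{opt}(P)$ within a constant factor [8], and solves the case $\mathrm{opt}(P)=0$. Run in parallel the $O(1/\eta)$ guesses that cover the resulting range in steps of $1+\eta$. One pass chooses the seeds, and a guess is abandoned if it has $k+1$ of them.

Then, for $t=0,\dots,T$, make a pass that inserts each point for as long as it is unsettled and has level $t$. From this pass on, $Z_0,\dots,Z_t$ are fixed and $Z_{t+1}$ can only grow. So a point of final level $t$ had the same level and home throughout this pass, and its bucket is full. Finally, apply Theorem 1 to the smallest surviving guess with $\mathrm{opt}(S)\le r$. Every guess $r\ge\mathrm{opt}(P)$ qualifies. □

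### 5.2 The Diameter Objective

The second objective of [11] is to partition $P$ into $k$ parts so as to minimize the largest diameter. Run Global-LM with this objective in step 3. Label each full bucket with a part of the partition of $S$ that contains $1/\theta$ of its entries. Give each point the label of its bucket. This rule can be evaluated from the coordinator's state.

**Theorem 4.** *With the communication of Theorem 2, the coordinator maintains such a labeling rule, and an upper bound on its cost that is at most $\sqrt2+\varepsilon$ times the optimal diameter. Estimating the optimal diameter within a fixed factor below $\sqrt2$ requires $2^{\Omega(d)}$ bits, even for $k=1$ and two sites.*

*Proof.* The bounds on the guess and on the communication are proved as before. Scale so that $r=1$. Let $p,p'$ have the same label, levels $t\le t'$, and homes $z,z'$.

Take $1/\theta$ entries $q_i$ and $1/\theta$ entries $q'_j$ of their buckets from the common part. Then $|q_i-q'_j|\le1$ for all $i,j$, and so $|z-z'|\le5$. Averaging $|q_i-q'_j|^2$ over all pairs and using the first part of Lemma 3 gives
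$$|z-z'|^2+H_t+H_{t'}\le1+O(\eta).$$
Since $z\in Z_{t'}$, Lemma 2 gives $|p'-z|^2\le H_{t'}+|z-z'|^2+O(\eta)$. Hence
$$|p-p'|^2\le2|p-z|^2+2|p'-z|^2\le2+O(\eta).$$
Take $\eta$ to be a small multiple of $\varepsilon$.

The lower bound is the construction of [3]. For small fixed $\xi$, choose $2^{\Omega(d)}$ unit vectors $v_i$ with $|\langle v_i,v_j\rangle|\le\xi$ for $i\ne j$. One site holds $\{v_i:i\in X\}$ and the other holds $\{-v_i:i\in Y\}$. The diameter is 2 if $X$ and $Y$ meet, and at most $\sqrt{2+2\xi}$ otherwise. Deciding whether two subsets of an $n$-element set meet takes $\Omega(n)$ bits, even with bounded-error randomization [16]. □

## 6 Lower Bounds

**Theorem 5.** *Fix a factor $\alpha<1.09$ for the ordinary problem, or $\alpha<\sqrt5/2$ for the problem with lists of size at most three. There is $\delta>0$ such that, for all large $k$ and $D=\lfloor k^\delta\rfloor$, any randomized protocol that finds $\alpha$-approximate centers with probability $2/3$ must send $\Omega(2^D)$ bits.*

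*This holds for two sites and static inputs of at most $2^D\,\mathrm{poly}(k)$ points, in dimension $O(D)$, with integer coordinates of $O(\log k)$ bits.*

The construction is a relay. A center that covers incoming points displaced in a direction $u$ cannot also cover an outgoing point displaced in a direction close to $-u$. That point passes to the next center. The relay goes through $D$ binary choices, and its direction slowly rotates to record them. At the end, one of $2^D$ directions is left uncovered. A good clustering exists exactly when the input omits the points in one of these directions.

### 6.1 The Construction

We use a target radius $\rho$ and parameters $h,\kappa,\beta,\gamma$, chosen as follows.

- For the ordinary problem, $\rho=1.09$ and $(h,\kappa,\beta,\gamma)=(0.85,\,0.4,\,0.89,\,0.34)$.
- For the list problem, $\max(1,\alpha)<\rho<\sqrt5/2$ and $(h,\kappa,\beta,\gamma)=(2,1,2,0)/\sqrt5$.

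In both cases
$$h^2\le0.8,\qquad\gamma^2+h^2+\kappa^2\le1,\qquad\beta^2+(h-\kappa)^2\le1.\tag{9}$$
Also $\rho+\sqrt{\rho^2-\beta^2}<\sqrt{\gamma^2+4h^2}$. In the first case the left side is below $1.72$ and the right side is above $1.73$. In the second case the left side increases with $\rho$, and equality occurs at $\rho=\sqrt5/2$. So we can fix integers $M,L\ge2$ with
$$\rho+\sqrt{\rho^2-\beta^2(1-1/M)}<\sqrt{\gamma^2+4h^2\cos^2\tfrac{\pi}{8L}}.\tag{10}$$

The instance $P_F$ depends on a set $F\subseteq\{0,1\}^D$. A *fresh* vector or plane is one orthogonal to everything introduced before it.

**The track.** Consider the grid points $(1+L(D-j),\,L(D-j))$ for $0\le j\le D$. Points $j-1$ and $j$ are opposite corners of an $L\times L$ square, called *block* $j$. Its boundary consists of two *sides*, numbered 0 and 1. Each side is a path of $2L$ unit *steps*, directed left or down. Add an *entry* step from $(2+LD,LD)$ to $(1+LD,LD)$, and an *exit* step from $(1,0)$ to $(0,0)$.

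The *route* of $a\in\{0,1\}^D$ consists of the entry, side $a_j$ of each block $j$, and the exit.

**Directions.** Take orthonormal vectors $u_\sigma$, one for each binary string $\sigma$ of length at most $D$. For each step $e$ on the route of $a$ we define a unit vector $u(e,a)$. It is $u_\emptyset$ on the entry and $-u_a$ on the exit. On the $i$-th step in block $j$ it is
$$u(e,a)=(-1)^i\Big(\cos\tfrac{i\pi}{4L}\;u_{a_1\dots a_{j-1}}+\sin\tfrac{i\pi}{4L}\;u_{a_1\dots a_j}\Big).$$
Suppose that step $e'$ starts where step $e$ ends. Let $e$ be in block $j$, with $j=0$ for the entry. The formula gives two properties.

- **(D1)** If $e$ and $e'$ are both on the route of $a$, then $|u(e,a)-u(e',a)|\ge2\cos\frac{\pi}{8L}$.
- **(D2)** If $e$ is on the route of $a$ and $e'$ is on the route of $a'$, then $u(e,a)\perp u(e',a')$ unless $a$ and $a'$ agree in their first $j$ bits.

**Nodes and arcs.** The *shadow* of $v\in\mathbb Z_{\ge0}^{2M}$ is $(v_1+\dots+v_M,\ v_{M+1}+\dots+v_{2M})$. We call $v$ a *node* if its shadow lies on the boundary of a block. An *arc* goes from a tail $v+\mathbf 1_i$ to a head $v$ whenever their shadows form a step, and it lies *over* that step. Here $\mathbf 1_i$ is the $i$-th standard basis vector.

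If a step ends at the shadow of $v$, then exactly $M$ arcs over that step enter $v$. The tail of an entry arc and the head of an exit arc are not nodes. All other ends of arcs are nodes.

Let $\ell=\beta+\gamma$. Take fresh orthonormal vectors $f_{i,n}$, for $i\le2M$ and $n\le LD+2$, and let $E$ be their span. Place $v$ at
$$o_v=\ell\sum_{i=1}^{2M}\ \sum_{n=1}^{v_i}f_{i,n}.$$
These positions are vertices of a cube of side $\ell$, and arcs are edges of the cube. In particular, distinct arcs at a node are orthogonal. For an arc $A$, let $b_A$ be the point of its edge at distance $\gamma$ from the tail and $\beta$ from the head.

The instance consists of the following points.

**Signals.** For every arc $A$, lying over a step $e$, and every $a$ whose route contains $e$, include the *signal* $b_A+h\,u(e,a)$. The one exception is that signals on exit arcs are included only for $a\in F$.

**Absorbers.** An arc over the second step of a side is a *gate*. For each gate $A$, take a fresh unit vector $g_A$ and include the *pin* $b_A+1.78\,g_A$. We will call the center for this pin the *absorber* of $A$. Put $m_A=b_A+2.78\,g_A$.

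**Wires.** Join every two gates $A,A'$ over opposite sides of one block by a wire. Let $J\ge3$ be the least integer with $|m_A-m_{A'}|\le1.6J$. In a fresh plane, take a square of perimeter $2+3.6J$ with a corner at the origin. Let $x_i$ be the point reached by walking $1+1.8i$ around it from the origin. Include the points
$$\Big(1-\frac i{2J}\Big)m_A+\frac i{2J}\,m_{A'}+x_i,\qquad0\le i\le2J.$$
Those with odd $i$ are *pins*, and those with even $i$ are *links*. The square has side at least $3.2$, which gives the following facts.

- Consecutive points are at most $\sqrt{0.8^2+1.8^2}<2$ apart.
- Any other two points of the wire, except the pair of end links, are at least $3.6/\sqrt2>2\rho$ apart.
- The end links are at distance 1 from $m_A$ and $m_{A'}$ respectively.
- For $0<i<2J$ we have $|x_i|\ge2.8$. So these points are at least $2.8$ from $E$ and from every point outside the wire.

Let $k$ be the number of nodes plus the number of pins. We name one center after each node and each pin.

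**Lists.** A pin lists its own center. A link lists the centers of its two neighbors on the wire, where the outer neighbor of an end link is the absorber at that end. A signal lists those ends of its arc that are nodes, and also the absorber if the arc is a gate. All lists have size at most three. In the ordinary problem the lists are not imposed, and guards take their place.

**Guards (ordinary problem only).** Take $10^7k$ fresh orthonormal vectors $g'_j$. For every $j$, every node $v$, and every unit vector $f$ pointing from $o_v$ along an edge of the cube, include
$$o_v+\sqrt{0.84}\,g'_j\qquad\text{and}\qquad o_v-0.3f+\sqrt{0.75}\,g'_j.$$

### 6.2 Analysis

**Lemma 4.** *If some string $a$ is not in $F$, then $\mathrm{opt}(P_F)\le1$.*

*Proof.* Call each step $e$ on the route of $a$, other than the exit, *live*, with live direction $u(e,a)$. In each block $j$, also call the first two steps of the unused side live. Their live directions are $u(e,a')$, where $a'$ is $a$ with bit $j$ flipped. A signal is live if its step is live and it has the live direction.

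A node is *active* if its shadow is the end of a live step other than the second step of an unused side. This step is unique, and we write $u$ for its live direction. Place the centers as follows.

- The center of an active node $v$ goes at $o_v+\kappa u$, and that of any other node at $o_v$. In the ordinary problem these cover the guards, since $0.84+\kappa^2=1$.
- An absorber on a used side goes at $m_A$. It covers its pin and all the end links at $A$.
- An absorber on an unused side goes midway between its pin and the live signal of its gate. It covers both, since $1.78^2+h^2<4$.
- Each wire has exactly one end on a used side. Each of its centers goes midway between its pin and the next link away from that end. So every wire is covered.

A live signal that is not on a gate of an unused side is covered by the head of its arc, at squared distance $\beta^2+(h-\kappa)^2\le1$. All entry signals are live.

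Now consider a signal that is not live. If the tail of its arc is active, then the signal's direction is orthogonal to the tail's $u$. Otherwise (D2) would force it to be the live direction of its step, or the exit direction $-u_a$, which is absent. So, whether or not it is active, the tail covers the signal at squared distance at most $\gamma^2+h^2+\kappa^2\le1$. Every assignment used here respects the lists. □

Next we show that the guards enforce the lists, up to one harmless exception.

**Lemma 5.** *In the ordinary problem, suppose that $k$ balls of radius $1.09$ cover $P_F$. Their centers can be named so that:*

- *a link is covered only by centers on its list;*
- *a signal is covered only by centers on its list or, if its arc lies over a side, by absorbers of that side.*

*Proof.* Discard any ball that covers no point. Pins are pairwise more than $2.5$ apart, so we can name a different center after each pin that it covers. Pins are at least $1.78$ from $E$. Hence these centers are at least $0.69$ from $E$.

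Every center has a projection of length less than 3 onto the span of the $g'_j$. So the sum of $\langle c,g'_j\rangle^2$ over all centers $c$ and all $j$ is at most $9k$. Therefore some $j$ has $|\langle c,g'_j\rangle|<0.00095$ for every $c$. For this $j$, a center $c$ that covers a guard $x+s\,g'_j$, with $x\in E$, satisfies
$$|c-x|^2\le1.09^2-s^2+0.0019=1.19-s^2.$$

So each node $v$ has a center $c_v$ within $\sqrt{0.35}<0.592$ of $o_v$. These centers are distinct, since $\ell=1.23$, and none of them is a pin center. All $k$ centers have now been named.

Similarly, for each edge direction $f$ at $v$, some center is within $\sqrt{0.44}<0.664$ of $o_v-0.3f$. It is not a pin center. For a node $v'\ne v$ we have $\langle o_{v'}-o_v,f\rangle\ge0$, and so
$$|o_{v'}-(o_v-0.3f)|\ge\sqrt{1.23^2+0.3^2}>0.592+0.664.$$
Hence it is not $c_{v'}$ either. We conclude that
$$|c_v-(o_v-0.3f)|<0.664\qquad\text{for every edge direction }f\text{ at }v.\tag{11}$$

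Let $A$ be an arc not incident with $v$. Its edge lies in a facet of the cube that does not contain $o_v$, so $\langle b_A-o_v,f\rangle=\ell$ for some $f$ orthogonal to the edge. Along the edge itself, $b_A-o_v$ has a component of length at least $\gamma$. So every signal of $A$ is at distance at least
$$\sqrt{1.53^2+0.34^2+0.85^2}>1.78>1.09+0.664$$
from $o_v-0.3f$. By (11), $c_v$ does not cover it. Links are at least $2.78$ from $E$, so $c_v$ covers no link.

A pin center covers only points within $2.18$ of its pin. For a pin on a wire, the only other such points are its two adjacent links. For the pin of a gate $A$, every link except the end links at $A$ is at least $2.78$ away.

Finally, disjoint edges of the cube are at least $\ell$ apart. So a signal on an arc disjoint from $A$ is at least $\sqrt{1.78^2+0.85^2+1.23^2}>2.18$ from the pin of $A$. An arc that meets $A$ lies over the same side as $A$, because both ends of a second step are interior to its side. □

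**Lemma 6.** *If $F=\{0,1\}^D$, then $\mathrm{opt}(P_F)>\rho$.*

*Proof.* Suppose that a solution has cost at most $\rho$. Say that a center *serves* a point if it is within $\rho$ of the point and allowed for it. In the ordinary problem, name the centers by Lemma 5. In the list problem, the two conclusions of that lemma hold for serving by definition.

A wire has $J+1$ links, and each of its $J$ centers serves at most one of them. So the absorber at one of its ends serves an end link. That link is at least $2.78>2\rho$ from every signal, and so this absorber serves no signal.

Every two gates over opposite sides of a block are joined by a wire. Hence each block $j$ has a side $a_j$ on which no absorber serves a signal. On the route of $a=a_1\dots a_D$, a signal can therefore be served only by the tail or the head of its arc.

We show by induction along this route that, for every arc $A$ over a step $e$, the tail does not serve $b_A+h\,u(e,a)$. For the entry, this holds because the tail is not a node.

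Let $e'$ follow $e$ on the route, and let $v$ be the tail of an arc over $e'$. Write $u=u(e,a)$ and $u'=u(e',a)$. By induction, the center $c_v$ serves the signals $o_v+\beta f_i+hu$ on the $M$ arcs over $e$ that enter $v$. Here $f_1,\dots,f_M$ are orthonormal. Let $\mu$ be the mean of these signals. Their mean squared distance from $\mu$ is $\beta^2(1-1/M)$, and hence
$$|c_v-\mu|^2\le\rho^2-\beta^2(1-1/M).$$
The outgoing signal is $o_v+\gamma f+hu'$, with $f$ orthogonal to all the $f_i$. By (D1), its squared distance from $\mu$ is at least $\gamma^2+4h^2\cos^2\frac{\pi}{8L}$. By (10), $c_v$ does not serve it. This completes the induction.

The exit signals for $a$ are present, and the head of an exit arc is not a node. So no center serves them, which is a contradiction. □

*Proof of Theorem 5.* Since $M$ and $L$ are constants, the construction has at most $D^c$ centers for some constant $c$, and at most $2^D\mathrm{poly}(D)$ points. Given a large $k$, put $\delta=1/c$ and $D=\lfloor k^\delta\rfloor$. Bring the number of centers up to $k$ by adding isolated points, each with a center of its own.

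Next we reduce the dimension. The squared radius of the smallest ball containing points $p_i$ is the maximum of $\frac12\sum_{i,j}\pi_i\pi_j|p_i-p_j|^2$ over probability vectors $\pi$. The optimum is the minimum, over partitions that respect the lists, of the largest radius of a part. So a map that preserves distances within $1\pm\xi$ also preserves the optimum of every subset within $1\pm\xi$.

By the Johnson–Lindenstrauss lemma [15], any $n$ points have such a map into dimension $O(\xi^{-2}\log n)$. Fix one for the instance with $F=\{0,1\}^D$, so that $d=O(D)$. Round the image to a grid of spacing $\xi/\sqrt d$, which changes every radius by at most $\xi$. For a small constant $\xi$, the bounds of Lemmas 4 and 6 still differ by a fixed factor greater than $\alpha$. The instance has diameter $\mathrm{poly}(k)$, so after translating and rescaling the coordinates are integers of $O(\log k)$ bits.

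Finally, let two players hold sets $X,Y\subseteq\{0,1\}^D$. The first site gets the exit signals for all $a\notin X$, and all points that do not depend on $F$. The second site gets the exit signals for all $a\notin Y$. Then $F=\{0,1\}^D$ exactly when $X\cap Y=\emptyset$.

The first player also simulates the coordinator. At the end, this player discards any centers far from all possible input points, and sends the rest, suitably rounded, in $\mathrm{poly}(k)$ bits. Each player evaluates the cost on their own points. By Lemmas 4 and 6, this decides whether $X$ and $Y$ meet, which takes $\Omega(2^D)$ bits [16]. □

The same instance limits Theorem 3. Take $F=\{0,1\}^D$ in the ordinary problem. A subset of fewer than $2^D$ points omits all the exit signals of some string, so by Lemma 4 it can be covered by $k$ unit balls. By Lemma 6, the whole set cannot be covered by $k$ balls of radius $1.09$.

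## 7 Conclusions

In Euclidean space, the factor 2 is not a barrier for continuous distributed clustering. Polynomial communication maintains a $\sqrt5/2+\varepsilon$ approximation in every dimension, and it cannot reach any factor below $1.09$. With lists of three centers, halfway rounding and the relay construction meet exactly at $\sqrt5/2$.

We have not determined the exact threshold for the ordinary problem, which lies in $[1.09,\sqrt5/2]$. It also remains open whether the exponent of $k$ can be made polynomial in $1/\varepsilon$, and which factors are possible with communication nearly linear in $k$.
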